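\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algpseudocode}
\usepackage[ruled]{algorithm}

\newcommand{\SR}{\mathrm{SR}}
\newcommand{\rank}{\mathrm{rank}}
\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{crl}{Corollary}

\title{The Price of Local Sampling in MCTS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SR+CR scheme of Tolpin and Shimony for Monte Carlo tree search (MCTS)
minimizes simple regret at the root, but its other nodes remain \emph{local}:
each sees only what has happened in its own subtree. We determine how far any
scheme of this form can be improved. The setting is a complete $K$-ary
maximization tree of depth $d$, with $N=K^d$ Bernoulli leaves, a unique best
leaf, and a budget of $n\to\infty$ rollouts. A scheme has overhead $C$ if on
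every instance its simple regret is at most $\exp(-(1-o(1))n/(CH))$, where $H$
is the usual sum of inverse squared gaps. Without locality, overhead
$O(\log N)$ is achievable.

We prove that on binary trees the optimal overhead of a local scheme is
$\sqrt N$, up to a factor $O(\log N)$. For all $K$ and $d$ it is
$(\Theta(\log K))^d$. Thus the logarithmic cost of not knowing $H$, paid once
in a bandit problem, is paid again at every level of the tree. The lower bounds
allow arbitrary randomized rules at all nodes; their hard instances are not
explicit and may have very small gaps. The upper bounds come from one explicit
scheme that knows the budget.
\end{abstract}

\section{Introduction}

Monte Carlo tree search is usually assembled from independent parts. In UCT
\cite{KS}, every node runs its own bandit algorithm on the rollouts that pass
through it. Tolpin and Shimony \cite{TS} observed that the root should minimize
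simple rather than cumulative regret, and replaced the rule at the root
accordingly. They left open the design of a better rule for the other nodes.
They also argued informally that an optimal rule there has to be asymmetric,
because the worth of a sample depends on how the subtree compares with its
rivals.

This raises a quantitative question. Suppose that the root rule, the inner
rules, the backups and the final recommendation may all be redesigned, but a
node is still told nothing about the rest of the tree. How much is lost? The
difficulty for such a node is that its best leaves may be the only serious
candidates in the tree, and deserve many samples each, or they may be a few
among thousands. Its parent can decide how often to call it, but not how the
calls are spent.

We answer the question for complete maximization trees with Bernoulli leaves
and a unique best leaf. Two-level maximization trees are the random-tree
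benchmark of \cite{TS}. Let $P(K,d)$ be the least overhead of a local scheme,
that is, the least factor by which its asymptotic regret exponent must fall
short of $1/H$ in the worst case. We prove that
\begin{equation}\label{eq:main}
\frac{\sqrt N}{200\log_2N}\le P(2,d)\le32\sqrt N,
\qquad
(c_1\ln K)^d\le P(K,d)\le(c_2\ln K)^d,
\end{equation}
for absolute constants $c_1,c_2>0$. If the root may attach a message of
$O(\log\log N)$ bits to each rollout, the overhead drops to $O(d\log K)$.
Already on two-level trees, locality raises the overhead from $O(\log K)$ to
$\Theta(\log^2K)$.

Section~\ref{sec:background} gives the definitions and reviews earlier work.
Section~\ref{sec:results} first derives the allocation that a good scheme must
produce on the set of leaves. It then shows that local rules cannot produce
this allocation, in deep trees and in wide trees, and ends with the scheme that
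attains the upper bounds.

\section{Background and Related Work}
\label{sec:background}

Fix $K\ge2$ and $d\ge1$, and consider the complete $K$-ary tree of depth $d$,
with $N=K^d$ leaves. Leaves have height $0$. An \emph{instance} $\mu$ gives
each leaf $x$ a Bernoulli reward distribution with mean $\mu_x$, such that a
unique leaf $x_*$ has the greatest mean $\mu_*$. The value of a node is the
greatest mean below it. A \emph{rollout} walks from the root to a leaf and
observes a fresh reward. After $n$ rollouts the scheme recommends a
\emph{move}, a child of the root. The \emph{simple regret} $\SR_n(\mu)$ is the
expected difference between $\mu_*$ and the value of that move.

\subsection{Multi-armed bandits with a fixed budget}

The standard measure of difficulty \cite{ABM} is
\[
H(\mu)=\sum_{x\ne x_*}\Delta_x^{-2},\qquad \Delta_x=\mu_*-\mu_x .
\]

\begin{dfn}
A scheme has \textbf{overhead} $C$ if for every instance $\mu$
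\[
\liminf_{n\to\infty}\,-\frac1n\ln\SR_n(\mu)\ \ge\ \frac1{C\,H(\mu)} .
\]
\end{dfn}

Worst-case ratios of this kind are studied in \cite{KTH,Degenne}. Successive
Rejects \cite{ABM} and Sequential Halving \cite{KKS}, run on the leaves as a
flat set of arms, have overhead $O(\log N)$. Carpentier and Locatelli \cite{CL}
showed that in a bandit problem the logarithm is unavoidable when $H$ is
unknown. Our lower bounds start from their idea of raising the mean of an arm
that is undersampled for its rank.

\subsection{Local sampling}

\begin{dfn}
The \textbf{history} of a node is the ordered list of the leaves reached and
the rewards observed in the earlier rollouts through that node. A scheme is
\textbf{local} if every internal node selects a child as a function of its own
history, the budget $n$, and a random seed. The function may differ from node
to node, and the seed may be shared. We write $P(K,d)$ for the infimum of the
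overheads of local schemes.
\end{dfn}

The history of the root contains everything, so the root rule is unrestricted.
The recommendation is unrestricted too. A non-root node may use any statistic
of its whole subtree, but it does not know what happened elsewhere, or how many
rollouts went elsewhere. UCT is local, as are $\frac12$-greedy+UCT,
UCB$_{\sqrt\cdot}$+UCT and VOI+UCT of \cite{TS}. SHOT \cite{Cazenave} and
H-MCTS \cite{Pepels}, which hand budgets down the tree, are not.

Locality alone is harmless. UCB-E \cite{ABM} samples the leaf with the greatest
index, and that index depends only on the leaf's own rewards, so each node can
simply move toward the greatest index below it. When tuned with the true $H$,
UCB-E has an exponent of order $1/H$. The losses in \eqref{eq:main} arise from
being local and not knowing $H$ at the same time.

The lower bounds of \cite{CM,OM} for tree search concern particular selection
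formulas. Those of \cite{KK} (fixed confidence) and \cite{LNJ} (fixed budget)
concern unrestricted algorithms in game trees. Closest in spirit are two
results on cumulative regret. Arora, Marinov and Mohri \cite{AMM} study a
master algorithm that can only choose which bandit algorithm to call. Gore and
Kalyanakrishnan \cite{GK} show that asynchronous per-arm indices cannot achieve
logarithmic regret. Like the latter, we fix all randomness in advance, so that
a local component behaves identically in every surrounding instance. None of
these papers gives bounds on $P(K,d)$ like those in \eqref{eq:main}.

\section{Simple Regret of Local Sampling}
\label{sec:results}

\subsection{Allocation on the Set of Leaves}

The lower bounds use the following instances. Below the last move, one fixed
leaf has mean $\frac12$ and all other leaves have mean $\frac14$. The root and
all nodes in the subtrees of the other $K-1$ moves are called \emph{free}. A
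\emph{labelling} $\lambda$ assigns a positive integer to each free leaf, and a
leaf with label $i$ has mean $\frac12-\frac14N^{-i}$. We identify $\lambda$
with the resulting instance. Let $\rank_\lambda(x)$ be the number of free
leaves whose label is at least that of $x$.

Until the end of Section~\ref{sec:wide}, fix a local scheme with finite
overhead $C$, and put
\[
u=\frac1{100\,C}.
\]
Our aim is to show that $u$ is small.

\begin{lem}\label{lem:rank}
For every labelling $\lambda$ and free leaf $x$, the probability under
$\lambda$ that $x$ receives fewer than $un/\rank_\lambda(x)$ samples tends to
$0$ as $n\to\infty$.
\end{lem}

\begin{proof}
Let $r=\rank_\lambda(x)$ and $k=u/r$, and let $\frac12-\delta$ be the mean of
$x$. Obtain $\mu$ from $\lambda$ by raising this mean to $\frac12+\delta$. In
$\mu$ the best leaf is $x$, and the last move has regret $\delta$. The leaf of
mean $\frac12$ and the $r-1$ other leaves counted in the rank have gaps at
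least $\delta$. All remaining leaves have gaps at least $N\delta$. Hence
$H(\mu)\le2r/\delta^2$.

Suppose that for infinitely many $n$, with probability at least $p>0$ under
$\lambda$, leaf $x$ receives fewer than $kn$ samples. Under $\lambda$ the last
move is the only optimal one, so it is recommended with probability tending to
$1$. Let $\Lambda_s$ be the log-likelihood ratio of $\lambda$ to $\mu$ for the
first $s$ rewards of $x$. Under $\lambda$, almost surely
\[
\Lambda_s/s\to2\delta\ln\frac{1+2\delta}{1-2\delta}\le16\delta^2 ,
\]
so $\max_{s\le kn}\Lambda_s\le32\delta^2kn$ with probability tending to $1$.
For infinitely many $n$, therefore, with probability at least $p/2$ under
$\lambda$, the last move is recommended and the log-likelihood ratio of the
whole run is at most $32\delta^2kn$. Changing the measure gives
\[
\SR_n(\mu)\ \ge\ \frac{p\delta}2\,e^{-32\delta^2kn}
\ \ge\ \frac{p\delta}2\,e^{-64un/H(\mu)} .
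\]
Since $64u<1/C$, this contradicts the overhead of the scheme.
\end{proof}

The next lemma removes the randomness. In it, $f_v^\lambda(x,T)$ stands for the
fraction of the budget that $x$ has received once $v$ has received a fraction
$T$. From now on, $T$ and $T_i$ denote rationals in $(0,1]$, and a leaf counts
as being below itself.

\begin{lem}\label{lem:limit}
There are numbers $f_v^\lambda(x,T)\ge0$, for free nodes $v$ and free leaves
$x$ below $v$, with the following properties.
\begin{enumerate}
\item[(a)] $f_v^\lambda$ depends only on the labels below $v$, and
$\sum_xf_v^\lambda(x,T)\le T$.
\item[(b)] Let $c_1,\dots,c_M$ be distinct free children of $v$, and let
$T_1+\dots+T_M\ge T$. For every $\lambda$ there is an $i$ such that
$f_v^\lambda(x,T)\le f_{c_i}^\lambda(x,T_i)$ for all $x$ below $c_i$.
\item[(c)] $f_{\rm root}^\lambda(x,1)\ge u/\rank_\lambda(x)$.
\end{enumerate}
\end{lem}

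\begin{proof}
Let $\omega$ consist of the seed and independent uniform variables $U_{x,s}$ on
$[0,1]$. In every instance, let the $s$th reward of $x$ be $1$ exactly when
$U_{x,s}$ is at most the mean of $x$. Given $n$ and $\omega$, let
$F_v^\lambda(x,t)$ be the number of samples of $x$ after $t$ calls to $v$. By
locality this number is well defined, depends only on the labels below $v$, and
is nondecreasing in $t$.

Enumerate the countably many pairs $(\lambda,x)$. By Lemma~\ref{lem:rank} and a
union bound, for each $s$ there are $n_s\ge s$ and $\omega_s$ such that
$F_{\rm root}^\lambda(x,n_s)\ge un_s/\rank_\lambda(x)$ for the first $s$ pairs.
Pass to a diagonal subsequence of $(n_s,\omega_s)$ along which all of the
countably many ratios $F_v^\lambda(x,\lfloor Tn_s\rfloor)/n_s$ converge, and
call the limits $f_v^\lambda(x,T)$. Properties (a) and (c) follow at once. For
(b), after $\lfloor Tn_s\rfloor$ calls to $v$, some $c_i$ has been called at
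most $\lfloor T_in_s\rfloor$ times. One index $i$ serves for infinitely many
$s$, and we take the limit along them.
\end{proof}

\subsection{Allocation in Trees}

We keep track of small groups of leaves that can be made much better than the
rest of a subtree, and of which one still gets few samples.

\begin{dfn}
A free node $v$ \textbf{admits} the triple $(r,k,T)$ if there are a set $X$ of
at most $r$ free leaves below $v$, and labels for the other free leaves below
$v$, with the following property. For every $m$, the leaves of $X$ can be given
labels at least $m$ so that $f_v^\lambda(x,T)\le k$ for some $x\in X$.
\end{dfn}

We call the real number $r$ the \emph{size} of the triple. Increasing the size
preserves admission. Lemma~\ref{lem:limit}(a) shows that, for integers $r\ge1$,
\begin{equation}\label{eq:start}
\text{a node with at least $r$ free leaves below it admits }(r,T/r,T).
\end{equation}
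When $m$ exceeds all labels outside $X$, every leaf of $X$ has rank at most
$r$. So Lemma~\ref{lem:limit}(c) shows that
\begin{equation}\label{eq:finish}
\text{if the root admits $(r,k,1)$, then }u\le rk .
\end{equation}
The triples in \eqref{eq:start} have $rk/T=1$. We make this ratio decrease on
the way up the tree by letting siblings compete.

\begin{lem}\label{lem:compete}
Let $c_1,\dots,c_M$ be distinct free children of $v$. If $c_i$ admits
$(r_i,k_i,T_i)$ for each $i$, and $T_1+\dots+T_M\ge T$, then $v$ admits
$(r_1+\dots+r_i,\,k_i,\,T)$ for some $i$.
\end{lem}

\begin{proof}
Suppose not. Let $X_i$ be the set in the definition for $c_i$, and put
$Y_i=X_1\cup\dots\cup X_i$. Give the other leaves below each $c_i$ the labels
from that definition, and label the free leaves below the remaining children of
$v$ arbitrarily.

We label $X_M,X_{M-1},\dots,X_1$ in this order. When $X_i$ is reached, all free
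leaves below $v$ outside $Y_i$ already have labels. Since $v$ does not admit
$(r_1+\dots+r_i,k_i,T)$, there is an $m_i$ such that any labels on $Y_i$ that
are at least $m_i$ give $f_v^\lambda(x,T)>k_i$ for all $x\in Y_i$. For $i<M$ we
may take $m_i\ge m_{i+1}$. Give $X_i$ labels at least $m_i$ such that some
$x_i\in X_i$ has $f_{c_i}^\lambda(x_i,T_i)\le k_i$. By
Lemma~\ref{lem:limit}(a), later steps do not change this value.

In the end all labels in $Y_i$ are at least $m_i$. Hence
$f_v^\lambda(x_i,T)>k_i\ge f_{c_i}^\lambda(x_i,T_i)$ for every $i$, contrary to
Lemma~\ref{lem:limit}(b).
\end{proof}

For a finite multiset $Z$ of positive numbers, define the increasing function
\[
\varphi_Z(r)=r+\sum_{z\in Z,\ z\le r}z .
\]
The next lemma says that a node inherits a whole list of triples from a single
descendant. At each level, time is multiplied by $M$, while the sizes are
increased by only $M-1$ summands, which are common to the whole list.

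\begin{lem}\label{lem:inherit}
Let $v$ be a free node, and let $1\le M\le K$, with $M\le K-1$ if $v$ is the
root. Suppose that each free node $w$ that is $D$ levels below $v$ has a finite
list $L_w$ of admitted triples, all with the same time $T\le M^{-D}$. Then
there are such a node $w$ and multisets $Z_1,\dots,Z_D$, each with at most
$M-1$ elements, for which $v$ admits
\[
(\Phi(r),\,k,\,M^DT)\quad\text{for every }(r,k,T)\in L_w,
\qquad\text{where }\Phi=\varphi_{Z_D}\circ\dots\circ\varphi_{Z_1}.
\]
\end{lem}

\begin{proof}
By induction it suffices to treat $D=1$. Take $M$ free children of $v$, and
scan the triples in their lists in nondecreasing order of size. Select a triple
$(r,k,T)$ if no triple of the same child has been selected and $v$ does not
admit $(r+S,k,MT)$, where $S$ is the total size selected so far.

By Lemma~\ref{lem:compete}, fewer than $M$ triples are selected. Let $Z$ be the
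multiset of their sizes, and let $w$ be one of the $M$ children with no
selected triple. Each triple of $L_w$ was passed over because $v$ admits
$(r+S,k,MT)$. At that moment $S$ was a sum of elements of $Z$ not exceeding
$r$, so $r+S\le\varphi_Z(r)$.
\end{proof}

\begin{lem}\label{lem:growth}
Let $\Phi$ be as in Lemma~\ref{lem:inherit}, and let $r_0,\dots,r_b>0$. There
are integers $m_{t,l}\ge0$, with $\sum_{l=0}^bm_{t,l}\le M-1$ for each
$t=1,\dots,D$, such that for every $j$
\begin{equation}\label{eq:growth}
\Phi(r_j)\ \le\ \sum_{i=0}^j r_i\prod_{t=1}^D(1+m_{t,i}+\dots+m_{t,j}).
\end{equation}
\end{lem}

\begin{proof}
We use induction on $D$, the case $D=0$ being trivial. Write $\Pi_{ij}$ for the
product and $\rho_j$ for the right-hand side of \eqref{eq:growth}. Both are
nondecreasing in $j$. Given one more multiset $Z$, assign each $z\in Z$ to the
least $l$ with $z\le\rho_l$, if there is one. Let $m_l$ be the number of
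elements assigned to $l$. Then
\[
\varphi_Z(\rho_j)\le\rho_j+\sum_{l\le j}m_l\rho_l
=\sum_{i\le j}r_i\Big(\Pi_{ij}+\sum_{l=i}^jm_l\Pi_{il}\Big)
\le\sum_{i\le j}r_i\,\Pi_{ij}\Big(1+\sum_{l=i}^jm_l\Big).
\]
Since $\varphi_Z$ is increasing, this completes the step.
\end{proof}

\subsection{Deep Trees}

With $M=2$, the scheme can place only one summand per level. We start with more
scales than there are levels left, so that some scale is neglected.

\begin{thm}\label{thm:deep}
For all $K\ge2$ and $d\ge1$, $\;P(K,d)\ge2^{d/2}/(200\,d)$.
\end{thm}

\begin{proof}
Let $D=\lfloor(d-1)/2\rfloor$. By \eqref{eq:start}, every free node of height
$D$ admits $(2^j,2^{-j-D},2^{-D})$ for $j=0,\dots,D$. Apply
Lemmas~\ref{lem:inherit} and~\ref{lem:growth} with $M=2$ to a free node $v$ of
height $2D\le d-1$. Put $s(i,j)=\sum_t\sum_{l=i}^jm_{t,l}$. Each factor in
\eqref{eq:growth} is $1$ or $2$, so for every $j$ the node $v$ admits
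\[
\Big(\sum_{i=0}^j2^{\,i+s(i,j)},\ 2^{-j-D},\ 1\Big).
\]
Since $s(0,D)\le D$, there is a least $j$ with $s(0,j)\le j$. For
$1\le i\le j$, minimality gives $s(0,i-1)\ge i$. Hence $s(i,j)\le j-i$ for all
$0\le i\le j$, and $v$ admits $((D+1)2^j,2^{-j-D},1)$. By
Lemma~\ref{lem:compete} with $M=1$, so do all ancestors of $v$. Now
\eqref{eq:finish} gives $u\le(D+1)2^{-D}\le2d\,2^{-d/2}$, and $C=1/(100u)$.
\end{proof}

\subsection{Wide Trees}
\label{sec:wide}

In a wide tree, a number of scales of order $\log K$ can be made to compete at
every level. Their separation has to grow with the height, which we arrange by
doubling the height in each step of the induction.

\begin{thm}\label{thm:wide}
Let $K\ge5$, $d\ge1$ and $\ell=\lfloor\log_4(K-1)\rfloor$. Then
$P(K,d)\ge\frac1{100}(\ell/150)^d$.
\end{thm}

\begin{proof}
Let $I_h=\{\ell h,\ell h+1,\dots,2\ell h\}$. We claim that for every free node
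$v$ of height $h\ge1$ and every $T$ there are positive numbers $q_a$,
$a\in I_h$, such that
\begin{equation}\label{eq:claim}
v\text{ admits }(2^aq_a^h,\,2^{-a}T,\,T)\text{ for all }a\in I_h,
\qquad\sum_{a\in I_h}q_a\le150\,h .
\end{equation}
At the root, with $T=1$, some $q_a$ is then at most $150/\ell$. By
\eqref{eq:finish}, $u\le(150/\ell)^d$, and the theorem follows.

\emph{Height $1$.} The node $v$ has at least $4^\ell$ free children. For
$a\in I_1$ let $r_a$ be the least positive integer such that $v$ admits
$(r_a,2^{-a}T,T)$. By \eqref{eq:start}, $r_a\le2^a\le4^\ell$. For
$1\le i<\max_ar_a$, let $k_i$ be the greatest of the numbers $2^{-a}T$ with
$r_a>i$. The $i$th free child admits $(1,k_i,k_i)$, but $v$ does not admit
$(i,k_i,T)$. By Lemma~\ref{lem:compete}, $\sum_ik_i<T$. Therefore
\[
\sum_a(r_a-1)2^{-a}T=\sum_i\ \sum_{a:\,r_a>i}2^{-a}T\le2\sum_ik_i<2T ,
\]
and the numbers $q_a=2^{-a}r_a$ sum to at most $3$.

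\emph{Height $h\ge2$.} Put $h'=\lceil h/2\rceil\le2h/3$ and
$D=\lfloor h/2\rfloor$, and fix $M\in\{2^\ell,4^\ell\}$. Apply \eqref{eq:claim}
with time $T/M^D$ to the free nodes of height $h'$ below $v$, and then apply
Lemma~\ref{lem:inherit}. This yields one family $(q_a)_{a\in I_{h'}}$, with sum
at most $100h$, and one function $\Phi$. For $a\in I_{h'}$ define
\[
\hat a=a+D\log_2M,\qquad
\hat q_a=\big(2^{-\hat a}\,\Phi(2^aq_a^{h'})\big)^{1/h}.
\]
Then $v$ admits $(2^{\hat a}\hat q_a^{\,h},2^{-\hat a}T,T)$.

To bound $\sum_a\hat q_a$, split $I_{h'}$ into residue classes modulo $5h$.
Consider one class $a_0<\dots<a_b$, and note that $b+1\le\ell+1\le M$. Apply
Lemma~\ref{lem:growth} to the sizes $r_i=2^{a_i}q_{a_i}^{h'}$, and put
\[
p_l=\frac1{DM}\sum_{t=1}^D(1+m_{t,l}),\qquad p_{ij}=p_i+\dots+p_j .
\]
We have $\sum_lp_l\le(b+M)/M\le2$. By the inequality of arithmetic and
geometric means, the product in \eqref{eq:growth} is at most $(Mp_{ij})^D$.
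Hence
\[
\hat q_{a_j}^{\,h}\le\sum_{i\le j}32^{-h(j-i)}\,q_{a_i}^{h'}\,p_{ij}^D .
\]
Take $h$th roots, which are subadditive, and use the same inequality again,
with $h'+D=h$:
\[
\hat q_{a_j}\le\sum_{i\le j}32^{-(j-i)}\Big(\frac23q_{a_i}+\frac12p_{ij}\Big).
\]
For a fixed $s=j-i$, the numbers $p_{ij}$ sum to at most $2(s+1)$. Thus
\[
\sum_j\hat q_{a_j}\le\frac23\cdot\frac{32}{31}\sum_iq_{a_i}
+\Big(\frac{32}{31}\Big)^2\le0.69\sum_iq_{a_i}+1.07 .
\]
There are at most $5h$ classes, so $\sum_a\hat q_a\le69h+5.35h<75h$.

For $M=2^\ell$ the indices $\hat a$ run from $\ell h$ to $\ell h+\ell h'$. For
$M=4^\ell$ they run from $\ell h+\ell D$ to $2\ell h$. Since $h'\ge D$, the two
ranges cover $I_h$, and together they give \eqref{eq:claim}.
\end{proof}

\subsection{Staged Local Sampling}

The upper bounds come from successive elimination \cite{ABM,KKS} with
asynchronous promotion of leaves, an idea used in \cite{ASHA}. A non-root node
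cannot know which stage the root is working on, so it serves all stages in
turn. The initial uniform stage is an exception, since every node can tell
whether it is finished.

\begin{dfn}
For an integer $g\ge1$ and a budget $n\ge8dg^dN$, put
\[
R_j=N^{1-j/(g+1)}\quad(0\le j\le g+1),\qquad
k_j=\Big\lfloor\frac n{8g^dR_j}\Big\rfloor\quad(0\le j\le g).
\]
For $1\le j\le g+1$, the \textbf{$j$-score} of a leaf is the mean of its first
$k_{j-1}$ rewards. For $1\le j\le g$, a leaf is \textbf{$j$-pending} if it has
at least $k_{j-1}$ and fewer than $k_j$ samples. The rollouts after the first
$Nk_0$ are divided into $g$ consecutive blocks whose lengths differ by at most
one. Scheme $\mathbf{Staged}(g)$ selects children by
Algorithm~\ref{alg:staged}. Among the leaves that end with at least $k_g$
samples it finds one with the greatest $(g+1)$-score, and recommends the move
above it (any move, if there is no such leaf).
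\end{dfn}

\begin{algorithm}[h]
\caption{Selection of a child in Staged$(g)$; ties follow a fixed order}
\label{alg:staged}
\begin{algorithmic}[1]
\Procedure{Select}{$v$}
  \If{some leaf below $v$ has fewer than $k_0$ samples}
    \State \textbf{return} the child leading to such a leaf
  \EndIf
  \State \textbf{if} $v$ is the root \textbf{then} $j\gets$ index of the current block
  \State \textbf{else} $j\gets1+(\text{number of earlier visits to }v\bmod g)$
    \label{line:cycle}
  \If{some leaf below $v$ is $j$-pending}
    \State \textbf{return} the child leading to such a leaf with the greatest $j$-score
  \EndIf
  \State \textbf{return} the first child
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Staged$(g)$ is local, and for every instance and every $n\ge8dg^dN$,
\[
\SR_n(\mu)\le(g+1)N\exp\Big(-\frac n{32\,g^dN^{1/(g+1)}H(\mu)}\Big).
\]
\end{thm}

\begin{proof}
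Locality is clear from Algorithm~\ref{alg:staged}. Draw all rewards in advance,
so that every score is defined whether or not it is observed. Let
$\varepsilon_j=\sqrt{R_j/H}$. Let $G$ be the event that, for all
$j=1,\dots,g+1$, the $j$-score of $x_*$ exceeds $\mu_*-\varepsilon_j/2$, and
the $j$-score of every other leaf $x$ is less than $\mu_x+\varepsilon_j/2$.
Since $k_{j-1}\ge n/(16g^dR_{j-1})$, Hoeffding's inequality and a union bound
show that $G$ fails with at most the stated probability. It remains to show
that on $G$ the scheme finds $x_*$.

Call a leaf a \emph{$j$-contender} if its $j$-score is at least that of $x_*$.
On $G$, a $j$-contender $x\ne x_*$ has $\Delta_x<\varepsilon_j$, and so
contributes more than $H/R_j$ to $H$. There are thus fewer than $R_j$ of them.
Counting $x_*$, there are at most $2R_j$ $j$-contenders, and $x_*$ is the only
$(g+1)$-contender. So it suffices to show that $x_*$ receives $k_g$ samples.

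The first $Nk_0\le n/8$ rollouts give every leaf exactly $k_0$ samples. Each
block therefore has more than $n/(2g)$ rollouts. Fix $1\le j\le g$. Call a
visit to a non-root node $v$ \emph{live} if it occurs in one of the blocks and,
when it starts, some $j$-contender below $v$ is $j$-pending. Let $W_v$ be the
number of live visits, and $s_v$ the number of $j$-contenders below $v$. We
show that if $v$ has height $h$, then
\begin{equation}\label{eq:live}
W_v\le g^hs_v(k_j+h).
\end{equation}
For leaves this is clear. Let $v$ be internal. A contender is $j$-pending
during a single interval of visits to $v$, so the live visits form at most
$s_v$ runs of consecutive visits. By line~\ref{line:cycle}, at least
$W_v/g-s_v$ of them use stage $j$. On each of those, the $j$-pending leaf with
the greatest score is a contender, so the resulting visit to a child is live.
Hence $W_v\le g(s_v+\sum_cW_c)$, with the sum over the children of $v$, and
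\eqref{eq:live} follows by induction.

Suppose that $x_*$ has at least $k_{j-1}$ samples when block $j$ starts, and
fewer than $k_j$ when it ends. Then every rollout of the block makes a live
visit to a child of the root. By \eqref{eq:live} and $k_j\ge d$, the block has
at most $g^{d-1}\cdot2R_j\cdot2k_j\le n/(2g)$ rollouts, a contradiction. By
induction on $j$, leaf $x_*$ ends with at least $k_g$ samples.
\end{proof}

\begin{crl}
The bounds \eqref{eq:main} hold for all $K\ge2$ and $d\ge1$. In particular,
$P(K,2)=\Theta(\log^2K)$.
\end{crl}

\begin{proof}
Theorem~\ref{thm:upper} gives overhead $32\sqrt N$ for $g=1$, and overhead
$32(e\lceil\ln K\rceil)^d$ for $g=\lceil\ln K\rceil$. The lower bounds follow
from Theorem~\ref{thm:deep} for $K\le4$ and from Theorem~\ref{thm:wide} for
$K\ge5$.
\end{proof}

Very little information from above is needed to avoid the loss.

\begin{crl}
If the root may send a number in $\{1,\dots,\lceil\ln N\rceil\}$ down with each
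rollout, overhead $32e\lceil\ln N\rceil$ is achievable. On binary trees, every
local scheme has an instance on which its regret exponent is smaller than that
of this scheme by a factor $\Omega(\sqrt N/\log^2N)$.
\end{crl}

\begin{proof}
Take $g=\lceil\ln N\rceil$, let every node use the root's value of $j$, and
replace $g^d$ by $g$ in the definition of $k_j$. The result is a variant of
Sequential Halving. While $x_*$ is $j$-pending in block $j$, every rollout
samples a $j$-pending contender. On $G$ this happens at most
$2R_jk_j\le n/(4g)$ times. The rest of the proof of Theorem~\ref{thm:upper} is
unchanged, and gives overhead $32gN^{1/(g+1)}\le32eg$. The second statement
follows from Theorem~\ref{thm:deep}.
\end{proof}

\section{Conclusion and Future Work}

On maximization trees, better rules inside the SR+CR design can achieve
exponentially decreasing simple regret. But as long as a node sees only its own
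subtree, the worst-case exponent loses a factor of order $\log K$ per level,
and about $\sqrt N$ in all on binary trees. No choice of root rule, backup or
value-of-information estimate avoids this loss, while a short message from the
root does. This gives a precise form to the suggestion of Tolpin and Shimony
that sampling at inner nodes should depend on the situation outside the
subtree.

The lower bounds are asymptotic in the budget, and their constants are not
optimized. The proof gives no bound on the labels, and hence none on how small
the gaps of a hard instance are. Whether the same losses occur when the gaps
are only polynomially small in $N$ is open.

The factor $\log N$ between the two bounds for binary trees remains, as does
the exact growth rate of $P(K,d)$ in $d$ for each $K\ge3$. Finally, Staged$(g)$
uses the budget and assumes that all nodes maximize. Anytime local schemes, and
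trees with chance or opponent nodes, may require a larger overhead.

\end{document}
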